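# HOW FAR SHARPNESS-AWARE MINIMIZATION CAN OUTRUN SGD UNDER INTERPOLATION: TIGHT BOUNDS FOR THE LINEARIZED, UNNORMALIZED DYNAMICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

At an interpolating minimum, the ascent step of sharpness-aware minimization (SAM) is usually understood to slow convergence and to narrow the range of stable step sizes. In this work, we show that it can have the opposite effects, and we determine by how much. We study unnormalized SAM with a constant step size, linearized at the minimum, and measure convergence and stability in mean square. Let $m$ be the sample size divided by the batch size, with batches drawn with replacement, and let $k$ be the largest possible rank of a batch Hessian. We prove that the largest speedup of SAM over optimally tuned constant-step SGD on the same problem is $\Theta(\min\{m^{1/3},k^{1/16}m^{5/16}\})$ in dimension at least three. The largest ratio of their maximal stable step sizes is $\Theta(\min\{m^{1/6},(km)^{1/8}\})$ in dimension at least two. Both results follow from bounds that are tight at every perturbation radius. For batch size one and any radius below the step size, we also construct a loss with two global minima on which SAM is stable only at the sharper and less uniform one, and SGD only at the other.

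## 1 INTRODUCTION

An overparameterized model can fit its training data in many ways, and the optimizer decides which fit is reached and how quickly. SAM (Foret et al., 2021) differs from stochastic gradient descent (SGD) by one ascent step per iteration. How much can this step change the behavior near a minimum?

Shin et al. (2023) give two results for the unnormalized version of SAM. Their Theorem 7 establishes linear convergence under interpolation and the Polyak-Łojasiewicz (PL) condition, with a guarantee that is strongest at radius $\rho=0$. Their Theorem 9 gives a sufficient condition for linear stability, from which they argue that SAM selects flatter and more uniform minima than SGD. Together, these results suggest that SAM gives up speed and stability in exchange for flatness.

However, comparing two guarantees does not compare the two algorithms. We therefore compare their exact second-moment dynamics on the same problem. The suggested picture is correct when the per-sample Hessians commute. In general it can fail by polynomial factors, whose exponents we find.

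We have three findings, all for the linearized, unnormalized dynamics, with $m$ and $k$ as above: (i) the largest mean-square speedup of SAM over tuned constant-step SGD has order $\min\{m^{1/3},k^{1/16}m^{5/16}\}$ in dimension $d\ge3$; (ii) the largest factor by which SAM extends the range of stable step sizes has order $\min\{m^{1/6},(km)^{1/8}\}$ for $d\ge2$; (iii) with batch size one, a radius below the step size and enough samples, the expected preferences of the two methods between a sharp and a flat minimum can be exchanged.

## 2 BACKGROUND

Let $f=\frac1n\sum_{i=1}^nf_i$, where each $f_i:\mathbb R^d\to[0,\infty)$ is twice continuously differentiable. For matrices, $\|\cdot\|$ is the operator norm.

**Definition 1.** *(Interpolating instance) A point $x^\star$ interpolates if $f_i(x^\star)=0$ for all $i$. An $(n,d,r)$-instance is a family of $d\times d$ matrices $H_1,\dots,H_n\succeq0$ of rank at most $r$, not all zero, regarded as the Hessians of the $f_i$ at such a point.*

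Every instance arises from a least-squares problem with $r$ outputs. We take $x^\star=0$ and write
$$H=\tfrac1n\textstyle\sum_iH_i,\qquad a=\|H\|,\qquad\beta=\max_i\|H_i\|,\qquad V=\operatorname{range}H.$$

### 2.1 SHARPNESS-AWARE MINIMIZATION

A batch $\xi$ consists of $B\le n$ independent uniform indices. Its average loss is $f_\xi$ and its average Hessian is $H_\xi$. Unnormalized SAM moves from $x$ to $x-\eta\nabla f_\xi(x+\rho\nabla f_\xi(x))$, with a fresh batch at each iteration. Following Shin et al. (2023), we study its linearization
$$x_{t+1}=\big(I-\eta\,\phi_\rho(H_{\xi_t})\big)x_t,\qquad\phi_\rho(h)=h+\rho h^2.\tag{1}$$
This is exact for least squares, and $\rho=0$ gives SGD. We set
$$m=n/B,\qquad k=\min\{d,Br\}.$$
By independence of the indices, every symmetric $X$ satisfies
$$\mathbb E[H_\xi XH_\xi]=\Big(1-\frac1B\Big)HXH+\frac1{Bn}\sum_iH_iXH_i.\tag{2}$$

### 2.2 STABILITY AND RATE OF CONVERGENCE

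Let $Z\succeq0$ be a finitely supported random matrix whose mean has range $V$. Consider the recursion $x_{t+1}=(I-\eta Z_t)x_t$, driven by independent copies of $Z$.

**Definition 2.** *(Linear stability) The recursion is stable if, for some $C$, we have $\mathbb E\|x_t\|^2\le C\|x_0\|^2$ for all $t$ and $x_0$.*

**Definition 3.** *(Tuned rate) The tuned rate is*
$$\gamma(Z)=1-\inf_{\eta>0}\ \lim_{t\to\infty}\Big(\sup_{x_0\in V,\ \|x_0\|=1}\mathbb E\|x_t\|^2\Big)^{1/t}.$$

For least squares, $1-\gamma$ is also the best asymptotic contraction factor of the expected loss. For symmetric $X$ on $V$, define
$$Q_Z(X)=\mathbb E\operatorname{tr}(ZXZX),\qquad L_Z(X)=\operatorname{tr}(\mathbb E[Z]X^2),\qquad\Lambda(Z)=\max_{X\ne0}\frac{Q_Z(X)}{L_Z(X)}.$$
Let $\mu(Z)$ be the smallest eigenvalue of $\mathbb EZ$ on $V$.

**Lemma 4.** *The recursion is stable if and only if $\eta\Lambda(Z)\le2$. Moreover,*
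$$\mu(Z)/\Lambda(Z)\le\gamma(Z)\le4\mu(Z)/\Lambda(Z).$$

The stability criterion is known (Défossez & Bach, 2015; Ma & Ying, 2021; Mulayoff & Michaeli, 2024). We include a proof of the lemma in Appendix A.

Write $\Lambda_\rho$ and $\gamma_\rho$ for the values at $Z=\phi_\rho(H_\xi)$. Then $\Lambda_0\ge a$ is the effective sharpness that governs SGD, which is stable exactly when $\eta\le2/\Lambda_0$. Our bounds are expressed through
$$M=m\Big(\frac{\rho\Lambda_0}{1+\rho\Lambda_0}\Big)^2,\qquad S=\min\big\{M^{1/6},(kM)^{1/8}\big\}.\tag{3}$$

## 3 CONVERGENCE ANALYSIS OF SAM RELATIVE TO SGD

In this section, we ask whether a guarantee for SAM could improve on the true rate of SGD. We start with a case in which it cannot.

**Proposition 5.** *If the $H_i$ commute, then $\gamma_\rho\le\gamma_0$ for all $\rho\ge0$.*

Without commutativity the answer changes.

**Theorem 6.** *There is an absolute constant $c>0$ for which the following hold for the dynamics (1).*

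*(a) For every instance, every $1\le B\le n$ and every $\rho>0$,*
$$\frac{\gamma_\rho}{\gamma_0}\le21\max\{1,M^{1/4}S^{1/2}\}\qquad\text{and}\qquad\frac{\gamma_\rho}{\gamma_0}\le4\Big(1+\frac{\rho\beta}B\Big)^2.$$

*(b) For all $d\ge3$, $r\ge1$, $1\le B\le n$ and all prescribed values $\rho,\Lambda_0>0$, some $(n,d,r)$-instance satisfies*
$$\gamma_\rho/\gamma_0\ge c\max\{1,M^{1/4}S^{1/2}\}.$$

The two parts are proved in Appendices B and C. They have the following consequences.

- We always have $M\le m$, and $M=m/4$ when $\rho\Lambda_0=1$. For $d\ge3$, the largest speedup over all radii and instances is therefore $\Theta(\min\{m^{1/3},k^{1/16}m^{5/16}\})$. With scalar outputs and $B=1$ it is $\Theta(n^{5/16})$.
- The radii allowed in Theorem 7 of Shin et al. (2023) satisfy $\rho\le1/\beta$. In that range, SAM is at most $16$ times faster than tuned SGD on any interpolating least-squares problem.
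- SAM uses two gradients per iteration, which affects only the constants.

The mechanism can be seen in a sample with Hessian $zz^\top$, where $z=\epsilon e_0+\sqrt g\,e_1$ and $\epsilon$ is small. Suppose that other samples damp the direction $e_1$ quickly. Along $e_0$, this sample supplies curvature $\epsilon^2$ to SGD and $(1+\rho\|z\|^2)\epsilon^2$ to SAM. The ascent step thus turns sharpness along $e_1$ into damping along $e_0$. The cost is an overshoot along $e_1$, and $m$ and $k$ determine how much overshoot the other samples can absorb.

## 4 LINEAR STABILITY ANALYSIS OF SAM RELATIVE TO SGD

A minimum that is stable for SAM satisfies $\phi_\rho(a)\le2/\eta$ (Shin et al., 2023). The stability of SGD is decided by $\Lambda_0$, however, so a direct comparison needs the stronger inequality $\phi_\rho(\Lambda_0)\le2/\eta$. At the largest stable step size of SAM, the ratio of its two sides is
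$$G=\phi_\rho(\Lambda_0)/\Lambda_\rho.$$

We first show that the stronger inequality holds under the one-step condition
$$\mathbb E\big(I-\eta\phi_\rho(H_\xi)\big)^2\preceq I,\tag{4}$$
which for $B=1$ is the hypothesis of their Theorem 9.

**Proposition 7.** *Condition (4) implies $\phi_\rho(\Lambda_0)\le2/\eta$. If the $H_i$ commute, then $G\le1$.*

Thus (4) never certifies a minimum that is unstable for SGD. The next theorem covers all stable minima.

**Theorem 8.** *There is an absolute constant $c>0$ for which the following hold for the dynamics (1).*

*(a) For every instance, every $1\le B\le n$ and every $\rho>0$, we have $G\le1+2S$. Equivalently, stability of SAM at step size $\eta$ implies*
$$\Lambda_0(1+\rho\Lambda_0)\le\frac2\eta\Big(1+2\min\big\{M^{1/6},(kM)^{1/8}\big\}\Big).\tag{5}$$

*(b) For all $d\ge2$, $r\ge1$, $1\le B\le n$ and all prescribed values $\rho,\Lambda_0>0$, some $(n,d,r)$-instance satisfies $G\ge c(1+S)$.*

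The proof is also in Appendices B and C. To interpret the result, let $d\ge2$ and $S_0=\min\{m^{1/6},(km)^{1/8}\}$.

- The ratio of the maximal stable step sizes of SAM and SGD is $G/(1+\rho\Lambda_0)$. Its supremum over radii and instances is $\Theta(S_0)$.
- The dimension enlarges this worst case. With unrestricted ranks it has order $m^{1/8}$ for $d=2$, grows as $d^{1/8}$, and saturates at $m^{1/6}$ once $d\ge m^{1/3}$.
- If $\rho\ge\eta S_0$, then (5) forces $\Lambda_0\le2/\eta$, so stability of SAM implies stability of SGD. For $\eta\le\rho\le c'\eta S_0$, with $c'$ a small absolute constant, part (b) with $\Lambda_0=3/\eta$ shows that this implication fails.

The lower bounds do not depend on repeated or linearly dependent data. If $r=1$, $d\ge n$ and $S\ge3$, the instances of Theorems 6(b) and 8(b) can be chosen with linearly independent features, so that the model interpolates any labels (Appendix C, step 5).

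## 5 A LOSS ON WHICH ONLY THE SHARPER MINIMUM IS STABLE FOR SAM

Mean-square instability can be caused by rare trajectories. In this section, we give an example in which the instability is almost sure. As in Shin et al. (2023), non-uniformity is measured by
$$s_j=\lambda_{\max}\Big(\frac1n\sum_iH_i^j-H^j\Big)^{1/j}.$$

**Theorem 9.** *Let $B=1$ and $0<\rho<\eta$. For all sufficiently large $n$, there are smooth $f_1,\dots,f_n\ge0$ on $\mathbb R^2$ with exactly two interpolating points $x^\sharp$ and $x^\flat$, such that:*

*(a) $a(x^\sharp)\ge\frac n4a(x^\flat)$, and $s_j(x^\sharp)>s_j(x^\flat)$ for $j=2,3,4$.*

*(b) At $x^\sharp$, linearized SAM converges linearly in mean square. Linearized SGD with the same step size diverges exponentially with probability one, from Lebesgue almost every initial point.*

*(c) At $x^\flat$, statement (b) holds with SAM and SGD exchanged.*

The proof is in Appendix D. Linear stability alone therefore does not rank the minima of the two methods by sharpness or by non-uniformity.

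## 6 RELATED WORK

Wu et al. (2018) use linear stability to study which minima SGD selects. Exact second-moment criteria appear in Défossez & Bach (2015), Ma & Ying (2021) and Mulayoff & Michaeli (2024). For full-batch unnormalized SAM, the threshold $\eta\phi_\rho(a)=2$ appears in Agarwala & Dauphin (2023) and Dai et al. (2023).

Apart from Shin et al. (2023), the closest work is Behdin et al. (2023). They study the dynamics (1) and state that instability of SGD implies instability of SAM, with stability defined by a relaxation of (4). Theorem 9 shows that this implication does not extend to Definition 2, and Theorem 8 gives the tight replacement. Zhou et al. (2025) and Deng & Pang (2026) bound the sharpness of stable minima under assumptions on the gradient noise. Chang & Khanna (2025) give coherence-based criteria for a model whose ascent step uses the full Hessian. Our upper bounds need no alignment or coherence assumption.

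Convergence guarantees for stochastic SAM are given by Andriushchenko & Flammarion (2022), Shin et al. (2023) and Oikonomou & Loizou (2025; 2026). These are guarantees over classes of functions, whereas Theorem 6 compares the actual rates of two methods on each instance. The idea that SAM reweights examples, which underlies our construction, appears in a different setting in Baek et al. (2024).

## 7 DISCUSSION

Section 3 compares asymptotic mean-square rates at constant step sizes. It does not cover schedules, momentum or importance sampling, and it leaves the order of the largest speedup open for $d=2$.

In Section 4 the upper bound is numerically small. For $n=50{,}000$ and $B=128$ it gives $G<6.5$. The constant $c$ in both lower bounds is very small and has not been optimized. These bounds settle the exponents, and they do not predict large gaps on common datasets.

Section 5 concerns the linearized dynamics at each minimum. It is compatible with experiments in which SAM finds flatter solutions, but it shows that an explanation through linear stability needs further properties of the data. None of our results covers the normalized update.

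## 8 CONCLUSION

We have compared linearized, unnormalized SAM with SGD at the same interpolating minimum. With commuting Hessians, the ascent step improves neither the tuned rate nor the range of stable step sizes. With general Hessians it can improve both by powers of $n/B$, and our upper and lower bounds on these improvements agree up to absolute constants in dimension at least three.

# A PROOFS OF LEMMA 4 AND THE PROPOSITIONS

*Proof of Lemma 4.* Every value of $Z$ vanishes on $V^\perp$, so we may work on $V$. The operator
$$T(X)=\mathbb E[(I-\eta Z)X(I-\eta Z)]$$
is self-adjoint for the Frobenius inner product and preserves positive semidefiniteness. Splitting a symmetric $X$ into its positive and negative parts gives $|\langle X,TX\rangle|\le\langle|X|,T|X|\rangle$. Hence $\|T\|$ is the top eigenvalue of $T$, and
$$1-\|T\|=\min_{\|X\|_F=1}\big(2\eta L_Z(X)-\eta^2Q_Z(X)\big).\tag{6}$$

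We have $\mathbb E[x_tx_t^\top]=T^t(x_0x_0^\top)$, and the matrices $x_0x_0^\top$ span the symmetric matrices. Thus $\sup_{\|x_0\|=1}\mathbb E\|x_t\|^2$ lies between two positive multiples of $\|T\|^t$ that do not depend on $t$. Stability is therefore equivalent to nonnegativity of (6), that is, to $\eta\Lambda\le2$.

At $\eta=1/\Lambda$, the value of (6) is at least $\min L_Z/\Lambda=\mu/\Lambda$. For any $\eta\le2/\Lambda$ it is at most $2\eta\mu\le4\mu/\Lambda$, and for larger $\eta$ it is negative. $\square$

We will use three further facts.

**(F1)** For $t>0$, we have $\Lambda(tZ)=t\Lambda(Z)$ and $\gamma(tZ)=\gamma(Z)$.

**(F2)** If $0\preceq Z\preceq Z'$ pointwise, then $Q_Z\le Q_{Z'}$. Indeed, $XZX$ and $XZ'X$ are positive semidefinite, so the two factors $Z$ can be replaced one at a time.

**(F3)** The maximum defining $\Lambda(Z)$ is attained at some $X\succeq0$, because $Q_Z(X)\le Q_Z(|X|)$ and $L_Z(X)=L_Z(|X|)$. First-order optimality over symmetric matrices gives
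$$2\,\mathbb E[ZXZ]=\Lambda(Z)\big(\mathbb E[Z]X+X\mathbb E[Z]\big).$$

The next lemma applies the standard pinching inequality.

**Lemma 10.** *Let $P_1,\dots,P_q$ be mutually orthogonal projections that sum to the identity on $V$ and commute with $\mathbb EZ$. If $\mathbb E(P_jZP_j)^2\preceq C\,P_j\mathbb E[Z]P_j$ for every $j$, then $\Lambda(Z)\le q^2C$.*

*Proof.* Let $Z'=\sum_jP_jZP_j$. Then $\mathbb EZ'^2\preceq C\,\mathbb EZ$. Also $Z\preceq qZ'$, since $\|Z^{1/2}x\|^2\le q\sum_j\|Z^{1/2}P_jx\|^2$. By (F2) and Cauchy-Schwarz,
$$Q_Z(X)\le q^2Q_{Z'}(X)\le q^2\,\mathbb E\operatorname{tr}(Z'^2X^2)\le q^2C\,L_Z(X).\qquad\square$$

*Proof of Proposition 5.* Given $\eta$, choose $\theta>0$ with $\eta\phi_\rho(\theta)=1$. Then
$$\eta\phi_\rho(h)=\frac h\theta\cdot\frac{1+\rho h}{1+\rho\theta},$$
so $|1-h/\theta|\le|1-\eta\phi_\rho(h)|$ for all $h\ge0$. Run SGD with step size $1/\theta$ from the same point and on the same batches as SAM. In a common eigenbasis, each of its coordinates is at most as large in absolute value as that of SAM. $\square$

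*Proof of Proposition 7.* Choose $\theta>0$ with $\phi_\rho(\theta)=2/\eta$. For $h\ge0$,
$$\phi_\rho(h)\big(\phi_\rho(h)-\phi_\rho(\theta)\big)=h(h-\theta)p(h)\ge h(h-\theta)p(\theta),$$
because $p(h)=(1+\rho h)(1+\rho h+\rho\theta)$ is positive and nondecreasing. Condition (4) says that the left side, evaluated at $H_\xi$, has negative semidefinite mean. Hence $\mathbb EH_\xi^2\preceq\theta H$, and Lemma 10 with $q=1$ gives $\Lambda_0\le\theta$.

If the $H_i$ commute, the recursion splits into scalar recursions, so stability implies (4). Taking $\eta=2/\Lambda_\rho$ gives $G\le1$. $\square$

# B PROOFS OF THEOREMS 6(a) AND 8(a)

Replacing $(H_i,\rho)$ by $(H_i/\Lambda_0,\rho\Lambda_0)$ preserves $G$, $M$, $\rho\beta$ and both rates. We therefore assume $\Lambda_0=1$ and put
$$u=\frac\rho{1+\rho},\qquad w(h)=1-u+uh,\qquad\psi(h)=hw(h),\qquad A=\psi(H_\xi).\tag{7}$$
Since $\psi=\phi_\rho/(1+\rho)$, we have
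$$\Lambda(A)=1/G,\qquad\gamma(A)=\gamma_\rho,\qquad M=mu^2.$$
Let $b=\beta/B$, and write $Q_H,L_H$ for the forms associated with $H_\xi$. Testing with $X=vv^\top$, for a top unit eigenvector $v$ of $H$, shows that $a\le1$.

The first lemma describes the mode in which SGD loses stability.

**Lemma 11.** *Let $X\succeq0$ attain $\Lambda(H_\xi)=1$, with $\|X\|=1$. Then*
$$Q_A(X)\ge Q_H(X)=L_H(X)\ge(1-a)^2/m.$$

*Proof.* Express $X$ in an eigenbasis of $H_\xi$, with eigenvalues $h_j$. Give the triple $(\xi,j,l)$ probability $\Pr(\xi)h_jh_lX_{jl}^2/Q_H(X)$. Denote expectation under this law by $\mathbb E'$, and let $g=\sqrt{h_jh_l}$. Then
$$L_H(X)=\mathbb E\sum_{j,l}\frac{h_j+h_l}2X_{jl}^2\ge Q_H(X)\,\mathbb E'[1/g].$$
Thus $\mathbb E'[1/g]\le1$, and Jensen's inequality gives $\mathbb E'g\ge1$. By Cauchy-Schwarz, $w(h_j)w(h_l)\ge w(g)^2$. Therefore
$$\frac{Q_A(X)}{Q_H(X)}=\mathbb E'[w(h_j)w(h_l)]\ge w(\mathbb E'g)^2\ge1.$$

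For the last inequality of the lemma, take a unit $v\in V$ with $Xv=v$, and let $\kappa=\max_i\|H_i^{1/2}XH_i^{1/2}\|$. By (F3) and (2),
$$v^\top Hv=v^\top\mathbb E[H_\xi XH_\xi]v\le(a+\kappa/B)\,v^\top Hv.$$
Since $v^\top Hv>0$, we get $\kappa\ge B(1-a)$. Keeping one term of the sum in (2) gives $Q_H(X)\ge\kappa^2/(Bn)\ge(1-a)^2/m$. $\square$

The second lemma collects constraints on $A$.

**Lemma 12.** *We have*
$$a^2\le\frac1G,\qquad G(ub)^2\le\sqrt{2M},\qquad\mathbb E\operatorname{tr}A^2\le\frac k{G^2},\qquad\mathbb EA\preceq(1+ub)H.$$

*Proof.* For a unit $v\in V$, let $Y=v^\top Av$. Testing $\Lambda(A)$ with $vv^\top$ gives $\mathbb EY^2\le\mathbb EY/G$, and hence $\mathbb EY^2\le G^{-2}$. By convexity, $Y\ge\psi(v^\top H_\xi v)$.

If $v$ is a top eigenvector of $H$, then $1/G\ge\mathbb EY\ge\psi(a)\ge a^2$.

Next let $v$ be a top eigenvector of an $H_i$ of norm $\beta$. The batch contains $i$ with probability at least $1-e^{-1/m}\ge1/(2m)$, and on this event $Y\ge ub^2$. Thus $u^2b^4\le2m/G^2$, which is the second claim.

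Testing with the identity on $V$, and using $\operatorname{rank}A\le k$, gives
$$G\,\mathbb E\operatorname{tr}A^2\le\mathbb E\operatorname{tr}A\le\sqrt{k\,\mathbb E\operatorname{tr}A^2}.$$
This is the third claim. The fourth follows from $a\le1$ and from $\mathbb EH_\xi^2\preceq(a+b)H$, a consequence of (2). $\square$

The rest of the proof has three steps. We bound $G$ without using the rank, then with the rank, and finally deduce the bounds on the rate. All forms are evaluated at the matrix $X$ of Lemma 11.

**step 1.** The two lemmas give
$$GQ_A\le L_A\le(1+ub)L_H\le(1+ub)Q_A,$$
so $G\le1+ub$. If $G>1$, it follows that $(G-1)^3\le G(ub)^2\le\sqrt{2M}$. In all cases,
$$G\le1+(2M)^{1/6}.$$

**step 2.** Suppose that $G>1$, and put $\tau=(G-1)/2$. Call an eigenvalue $h_j$ of $H_\xi$ large if $w(h_j)>1+\tau$, and let $N$ be the number of large eigenvalues. A large eigenvalue satisfies $uh_j>\tau$, so $\psi(h_j)>\tau^2/u$. The trace bound in Lemma 12 gives
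$$\mathbb EN\le\frac{ku^2}{G^2\tau^4}.\tag{8}$$

Split $L_A=\mathbb E\sum_j\psi(h_j)(X^2)_{jj}$ into large and remaining eigenvalues. Using $X^2\preceq X$, then Cauchy-Schwarz and Lemma 11, we obtain
$$GQ_A\le L_A\le(1+\tau)L_H+\mathbb E\sum_{j\text{ large}}\psi(h_j)X_{jj}\le(1+\tau)Q_A+\sqrt{Q_A\,\mathbb EN}.$$
Since $G=1+2\tau$, this gives $\tau^2Q_A\le\mathbb EN$.

On the other hand, $1-a\ge1-G^{-1/2}\ge\tau/G$, so Lemma 11 gives $Q_A\ge\tau^2/(G^2m)$. Combining these bounds with (8) yields $\tau^8\le kmu^2$. Hence
$$G\le1+2(kM)^{1/8}.$$
Together with step 1, this proves Theorem 8(a).

**step 3.** By Lemmas 4 and 12,
$$\gamma_\rho\le4G\mu(A)\le4G(1+ub)\mu(H_\xi)\le4G(1+ub)\gamma_0.$$
The second bound of Theorem 6(a) follows from $G\le1+ub$ and $ub\le\rho\beta/B$. For the first, Lemma 12 gives
$$\gamma_\rho/\gamma_0\le4G+4(2M)^{1/4}G^{1/2}.$$
If $M\le1$, then $G\le3$, and the right side is at most $12+4\cdot2^{1/4}\sqrt3<21$. If $M\ge1$, then $G\le3S$ and $S\le M^{1/4}S^{1/2}$, so it is at most $21M^{1/4}S^{1/2}$. $\square$

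# C PROOFS OF THEOREMS 6(b) AND 8(b)

By scaling, we may take the prescribed value of $\Lambda_0$ to be $1$, and we keep the notation (7).

If $S<3$, then $M<3^8$, and both lower bounds ask only for a constant. Taking all $H_i$ equal to the same rank-one projection gives $\Lambda_0=G=\gamma_\rho=\gamma_0=1$, which suffices.

Assume from now on that $S\ge3$. We construct an instance in step 1, bound its moments in step 2, and bound its stability thresholds in step 3. In step 4 we compute the rates and rescale. Step 5 makes the features independent.

**step 1.** Set $\sigma=\lfloor S\rfloor$ and $\omega=M^{1/4}\sigma^{-1/2}$, and define $\theta>0$ by $\psi(\theta)=1/\sigma$. Then
$$\sigma\ge3,\qquad\sigma^6\le M\le m,\qquad\sigma^8\le kM,\qquad\omega\ge\sigma,\qquad1/\sigma\le\theta\le1.$$
Let $D=\min\{\max(d-2,1),Br\}$, so that $D\ge k/3$. Take orthonormal vectors $e_0,e_1,\dots,e_D$ and, if $d\ge3$, one more vector $e_*$. Let $P$ be the projection onto the span of $e_1,\dots,e_D$.

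We set $H_i=BK_i$, where the $K_i$ are of the following types.

**(T1)** Split $e_1,\dots,e_D$ into $B$ possibly empty groups of size at most $r$. For each group, take $\lfloor m/2\rfloor$ copies of $\theta$ times the projection onto its span.

**(T2)** Take one matrix $e_0e_0^\top$.

**(T3)** Take $\sigma^2$ pairs $z_\pm z_\pm^\top$ with $z_\pm=\sigma^{-1}e_0\pm\sqrt{\sigma/u}\;e_l$. Use each $l\in\{1,\dots,D\}$ for at most $\lceil\sigma^2/D\rceil$ pairs.

**(T4)** If $d\ge3$, take one pair $z_\pm z_\pm^\top$ with $z_\pm=\delta e_*\pm\sqrt{\omega/u}\;e_1$, where $0<\delta\le1$ will be small.

This uses at most $n/2+2\sigma^2+3\le n$ samples, and the remaining $K_i$ are zero. All ranks are at most $r$.

The matrix $H_\xi$ is the sum of the $B$ sampled matrices $K_i$, and
$$H=\frac1m\sum_iK_i,\qquad\mathbb EH_\xi^2=\Big(1-\frac1B\Big)H^2+\frac1m\sum_iK_i^2.\tag{9}$$
Off-diagonal entries cancel within each pair, so $H$ and $\mathbb EA$ are diagonal.

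**step 2.** The table bounds the operator norm of each type's contribution to three sums.

| Type | $\frac1m\sum K_i$ | $\frac1m\sum K_i^2$ | $\frac1m\sum\psi(K_i)^2$ |
|---|---|---|---|
| (T1) | $\theta/2$ | $\theta^2/2$ | $\sigma^{-2}$ |
| (T2) | $\sigma^{-4}$ | $\sigma^{-4}$ | $\sigma^{-2}$ |
| (T3) | $8\sigma^{-4}$ | $16\sigma^{-4}$ | $64\sigma^{-2}$ |
| (T4) | $2\sigma^{-4}$ | $4\sigma^{-4}$ | $16\sigma^{-2}$ |

The first two rows are immediate. For the others, put $g=\sigma/u$ in (T3) and $g=\omega/u$ in (T4). In both cases $g\ge1$, $\|z_\pm\|^2\le g+1\le2g$ and $w(\|z_\pm\|^2)\le1+ug\le2ug$. Hence
$$K_i^2\preceq2gK_i,\qquad\psi(K_i)^2\preceq4(ug)^2K_i^2.$$
For (T3), the first column is at most
$$\frac{2g}m\Big(1+\frac{3\sigma^2}k\Big)=\frac2g\Big(\frac{\sigma^2}M+\frac{3\sigma^4}{kM}\Big)\le\frac8{g\sigma^4}.$$
For (T4), it is at most $2g/m=2/(g\sigma^2\omega^2)$. These estimates give the last two rows.

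Let $\nu_j=\|\frac1m\sum_iK_i^j\|$. Summing the columns, and using $\theta\ge1/\sigma$, $\sigma\ge3$ and $\psi(h)\ge uh^2$, we get
$$\nu_1\le\theta,\qquad\nu_2\le3\theta^2,\qquad u\sqrt{\nu_4}\le10/\sigma,\qquad\|\mathbb EH_\xi^2\|\le4\theta^2.\tag{10}$$

We next bound $\mathbb EA^2$ by the usual decoupling argument. Let $K_{(1)},\dots,K_{(B)}$ be the sampled matrices. Let $J$ be an independent uniformly random subset of $\{1,\dots,B\}$, and put $K_J=\sum_{j\in J}K_{(j)}$. Then
$$H_\xi^2=\sum_jK_{(j)}^2+4\,\mathbb E_J[K_JK_{J^c}].$$
Fix a unit vector $y$. By independence, $\sum_jK_{(j)}^2y$ has $L^2$ norm at most $\sqrt{\nu_4+\nu_2^2}$. For fixed $J$, the matrices $K_J$ and $K_{J^c}$ are independent, and each has second moment $\preceq\mathbb EH_\xi^2$. So $K_JK_{J^c}y$ has $L^2$ norm at most $4\theta^2$. With (10), this gives
$$(\mathbb E\|Ay\|^2)^{1/2}\le2(1-u)\theta+19u\theta^2+\frac{10}\sigma\le19\psi(\theta)+\frac{10}\sigma=\frac{29}\sigma.\tag{11}$$

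**step 3.** We check the hypothesis of Lemma 10 for both $H_\xi$ and $A$, on at most three blocks.

*The block $P$.* Type (T1) gives $PHP\succeq\frac\theta3P$. Since $\mathbb EA\succeq\psi(H)$ and $H$ is diagonal,
$$P\,\mathbb E[A]P\succeq\psi(\theta/3)P\succeq\frac1{9\sigma}P.$$
Now use $(PZP)^2\preceq PZ^2P$ with (10) and (11). The hypothesis holds with $C=12$ for $H_\xi$ and with $C=9\cdot29^2/\sigma$ for $A$.

*The block $e_0$.* Let $N_0$ and $N_1$ count the draws of types (T2) and (T3) in the batch. They are binomial with means $1/m$ and $2\sigma^2/m\le1$. The variable $Y=e_0^\top H_\xi e_0=N_0+N_1/\sigma^2$ satisfies
$$\mathbb EY=\frac3m,\qquad\frac1m\le\mathbb EY^2\le\frac9{m^2}+\frac{1+2\sigma^{-2}}m\le\frac2m.$$
So $C=1$ works for $H_\xi$. Testing with $e_0e_0^\top$ also shows that $\Lambda(H_\xi)\ge1/3$.

For $A$, we have $\|H_\xi e_0\|^2\le Y^2+N_1^2/(u\sigma)$. Since $\psi(Y)\le\max\{Y,Y^2\}$ and the counts are integers,
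$$e_0^\top Ae_0\le\psi(Y)+N_1^2/\sigma\le2N_0^2+3N_1^2/\sigma.$$
A binomial variable with mean $p\le1$ has fourth moment at most $p+7p^2+6p^3+p^4\le15p$. Therefore
$$\mathbb E(e_0^\top Ae_0)^2\le8\,\mathbb EN_0^4+18\sigma^{-2}\,\mathbb EN_1^4\le660/m.$$
By (9), type (T3) alone gives $\mathbb E[e_0^\top Ae_0]\ge2\sigma/m$. So $C=330/\sigma$ works for $A$.

*The block $e_*$.* As $\delta\to0$, we have $H_\xi e_*\to0$ for each of the finitely many batches. For small $\delta$, both $e_*^\top H_\xi e_*$ and $e_*^\top Ae_*$ are thus always at most $1/\sigma$. So $C=1/\sigma$ works for both matrices.

Lemma 10 now gives
$$\frac13\le\Lambda(H_\xi)\le108,\qquad\Lambda(A)\le\frac{7\cdot10^4}\sigma.\tag{12}$$

**step 4.** Suppose first that $d\ge3$. By (9),
$$e_*^\top He_*=\frac{2\delta^2}m,\qquad e_*^\top\mathbb E[A]e_*\ge\frac{2\delta^2\omega}m.$$
The other diagonal entries of $\mathbb EA$ on $V$ have positive lower bounds that do not depend on $\delta$. Hence, for small $\delta$,
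$$\mu(A)\ge\omega\,\mu(H_\xi).\tag{13}$$

For any $d\ge2$, let $\ell=\Lambda(H_\xi)$ and take $(H_i/\ell)_i$ as the final instance. It has $\Lambda_0=1$. By (12), the matrix $A'=\psi(H_\xi/\ell)$ satisfies
$$108^{-2}A\preceq A'\preceq9A.$$
By (F2) and (12), $\Lambda(A')\le C_1/\sigma$ for an absolute constant $C_1$. Therefore $G=1/\Lambda(A')\ge\sigma/C_1$. Since $\sigma\ge S/2$ and $S\ge3$, this proves Theorem 8(b).

For $d\ge3$, Lemma 4 and (F1) give
$$\gamma_0=\gamma(H_\xi)\le12\mu(H_\xi),\qquad\gamma_\rho=\gamma(A')\ge\frac{\sigma\mu(A)}{108^2C_1}.$$
By (13), the ratio $\gamma_\rho/\gamma_0$ is at least an absolute constant times $\sigma\omega=M^{1/4}\sigma^{1/2}$. This proves Theorem 6(b).

**step 5.** We finally prove the claim about independent features at the end of Section 4.

We first show that $\Lambda(Z)$ is continuous in the values of $Z$, even where ranks change. Let $Z$ take the values $Z_j$ with probabilities $p_j>0$. Stack the matrices $\sqrt{p_j}Z_j^{1/2}$ into a matrix $F$, so that $F^\top F=\mathbb EZ$. Then $Q_Z(X)=\|\Pi(FXF^\top)\|_F^2$, where $\Pi$ keeps only the diagonal blocks and multiplies the $j$-th by $p_j^{-1/2}$.

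Let $R_1$ and $R_2$ denote left and right multiplication by $FF^\top$. Let $\chi(x,y)=\sqrt{2xy/(x+y)}$, with $\chi(0,0)=0$. Writing $L_Z$ and $FXF^\top$ in the singular bases of $F$ gives
$$\Lambda(Z)=\|\Pi\circ\chi(R_1,R_2)\|^2,$$
where the operator acts on symmetric matrices. This is continuous in $F$ because $\chi$ is continuous on $[0,\infty)^2$.

Now let $r=1$ and $d\ge n$, and write $K_i=z_iz_i^\top$. Perturb the $n-2$ vectors outside (T4) within $e_*^\perp$, so that they and $e_1$ are linearly independent. Then all $n$ vectors are independent. By continuity at the unperturbed instance with $\delta=0$, the bounds (12) hold up to a factor $2$ whenever the perturbation and $\delta$ are both small.

Fix such a perturbation. The vector $e_*$ remains an eigenvector of $H$ and of $\mathbb EA$, with unchanged eigenvalues. On $V\cap e_*^\perp$ we have $\mathbb EA\succeq(1-u)H$, and there $H$ is positive definite and independent of $\delta$. So (13) holds for small $\delta$, and step 4 applies with different absolute constants. $\square$

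# D PROOF OF THEOREM 9

Replacing $(H_i,\eta,\rho)$ by $(\eta H_i,1,\rho/\eta)$ leaves (1) unchanged. We may thus assume $\eta=1$ and $0<\rho<1$. Let $e_0,e_1$ be the standard basis of $\mathbb R^2$. Implied constants may depend on $\rho$ but not on $n$.

**step 1. The Hessians at $x^\sharp$.** For an integer $p\ge2$, let $z=(2/45,\,2p)^\top$ and
$$y(p)=e_0^\top\phi_\rho(zz^\top)e_0=\frac4{2025}\big(1+\rho\|z\|^2\big).$$
We have $y(2)<1/2$, $y(p+1)\le\frac94y(p)$ and $y(p)\to\infty$. So we can fix $p$ with $y(p)\in[1/2,3/2]$.

Take one Hessian $4e_0e_0^\top$ and $480$ Hessians $zz^\top$, and call these samples rare. The other $n-481$ samples, called common, have Hessian $e_1e_1^\top$.

**step 2. SAM converges at $x^\sharp$.** A common sample has update matrix $\operatorname{diag}(1,-\rho)$. Its second-moment operator has eigenvalues $1,-\rho,\rho^2$, and the eigenvalue $1$ has eigenvector $e_0e_0^\top$.

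The operator $T$ of Appendix A is a self-adjoint perturbation of this operator, of size $O(1/n)$. First-order perturbation of the simple eigenvalue $1$ gives
$$\|T\|=1+\frac1n\Big[(3+16\rho)^2-1+480\big((1-y(p))^2-1\big)\Big]+O(n^{-2}).$$
The bracket is strictly less than $360-480\cdot\frac34=0$. Hence $\|T\|<1$ for large $n$.

**step 3. SGD diverges at $x^\sharp$.** A common sample now projects onto $e_0$. The rare update matrices are $\operatorname{diag}(-3,1)$ and $I-zz^\top$. After multiplication by $2025$, each is an integer matrix congruent to $I$ modulo $2$. So if $W$ is a product of $j$ rare matrices, then $2025^je_0^\top We_0$ is an odd integer. For a constant $C$, this gives
$$2025^{-j}\le|e_0^\top We_0|\le C^j.\tag{14}$$
In particular, for $x_0$ outside a countable union of lines, the iterate after the first common sample is a nonzero multiple of $e_0$.

Between consecutive common samples, this multiple is multiplied by independent copies of $Y=e_0^\top We_0$. The number $j$ of factors in $W$ has probability $(1-\pi)\pi^j$, where $\pi=481/n$. By (14), $\log|Y|$ is integrable, and runs with $j\ge2$ contribute $O(n^{-2})$ to its mean. Thus
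$$\mathbb E\log|Y|=\frac1n\Big(\log3-480\log\frac{2025}{2021}\Big)+O(n^{-2}).$$
This is positive for large $n$, since $480\log(2025/2021)\le1920/2021<1<\log3$.

By the strong law of large numbers, the iterates at common samples almost surely grow exponentially. By Borel-Cantelli, runs of rare samples up to time $t$ almost surely have length $O(\log t)$. The lower bound in (14) then extends the exponential growth to all times. This proves (b).

**step 4. The Hessians at $x^\flat$.** Choose $h$ with $0<h<2<\phi_\rho(h)$. Take one Hessian $hI$ and let all others be zero. Each draw of this sample multiplies the SGD iterate by $1-h\in(-1,1)$ and the SAM iterate by $1-\phi_\rho(h)<-1$. This proves (c).

At $x^\flat$ we have $a<2/n$ and $s_j^j<2^j/n$. At $x^\sharp$ we have $a\ge1/2$ for large $n$. There we also have $\|He_0\|=O(1/n)$ and $\|H\|=O(1)$, so for $j=2,3,4$,
$$s_j^j\ge e_0^\top\Big(\frac1n\sum_iH_i^j-H^j\Big)e_0\ge\frac{4^j}n-O(n^{-2}).$$
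This proves (a).

**step 5. The loss.** Choose distinct points $x^\sharp$ and $x^\flat$. Let $q_i^\sharp$ and $q_i^\flat$ be the nonnegative quadratics that vanish at these points and have the Hessians above. Take a smooth $\zeta:\mathbb R^2\to[0,1]$ equal to $1$ near $x^\sharp$ and to $0$ near $x^\flat$, and set
$$f_i=\zeta q_i^\sharp+(1-\zeta)q_i^\flat.$$
Both average Hessians are positive definite, so $f$ vanishes exactly at $x^\sharp$ and $x^\flat$. The per-sample Hessians there are the prescribed ones. $\square$
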